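# Convex Programming with a Nearly Optimal Number of Evaluations of Each Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex programs whose objective and $m$ constraint functions can be evaluated one at a time. Suppose that the $i$th function is harmonically convex or concave on $\mathcal R^n$ with a known constant $\lambda_i$, so that its Hessians at any two points agree up to the factor $\lambda_i$. Let $\lambda=\max_i\lambda_i$. From a strictly feasible point with a bounded level set, a multiplicative barrier algorithm reaches a feasible point of relative accuracy $\epsilon$ with
$$\mathcal O\big(\lambda_i\log^4(2m\lambda)\log(2\lambda/\epsilon)\big)$$
evaluations of the $i$th function. For $\lambda_i\ge2$, small $\epsilon$ and large dimension, every deterministic method needs $\Omega(\lambda_i\log(1/\epsilon))$ evaluations, for all $i$ on the same program.

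On a compact domain, with prescribed tolerances in the constraints, the algorithm also handles mixtures of harmonically convex, smooth, nonsmooth and low-dimensional functions. Up to logarithms, each is evaluated at the classical rate of its own class. Only evaluations are counted; every iteration also solves an explicit auxiliary convex problem.

**Key Words:** Convex programming, harmonic convexity, multiplicative barrier function, oracle complexity, acceleration.

## 1 Introduction

The interior point methods that followed the work of Karmarkar (Ref. 1) have complexity bounds which do not depend on the coordinate system. One of them is the multiplicative barrier method of Iri and Imai (Ref. 2). Zhang (Ref. 3) extended it to nonlinear programs with harmonically convex data, a condition also used by Mehrotra and Sun (Ref. 4). With $m$ constraints and a common harmonic constant $\lambda$, his bound is $\mathcal O(m\lambda^4)$ iterations per digit of accuracy. Each iteration evaluates all functions and their first two derivatives.

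A single function with harmonic constant $\lambda$ has condition number at most $\lambda^2$ in the seminorm of its own Hessian. The fast gradient method therefore minimizes it with $\mathcal O(\lambda)$ evaluations per digit. In a program, however, different functions have unrelated seminorms, and their constants may differ widely. We ask how much more often a function must be evaluated because it is coupled to the others.

Several answers are known when there is one norm for the whole problem. Nesterov (Ref. 5, Section 2.3) obtained the accelerated linear rate when all functions share their constants of smoothness and strong convexity. Doikov and Nesterov (Ref. 6) allow individual constants, with a rate governed by the worst condition number rather than its square root. Carried over to harmonic convexity, their argument gives $\mathcal O(\lambda^2)$ evaluations of every function per digit. Zhang and Lan (Ref. 7) and Zoll and Grimmer (Ref. 8) give accelerated rates in terms of aggregate constants of the Lagrangian. All these methods evaluate the functions together.

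Separate counts have been studied mainly for sums. The sliding methods of Lan (Ref. 9) and of Lan and Ouyang (Ref. 10) treat two terms. The nested scheme of Kovalev and Borodich (Ref. 11) treats more, with a factor exponential in their number. Wang and Zhang (Ref. 12) bound the total count for terms with different condition numbers in a common norm. Closest to our question is the work of Dong *et al.* (Ref. 13). They minimize a sum of convex functions, the $i$th depending on $d_i$ variables, with about $\sum_i d_i$ evaluations per digit in total. That bound depends on the dimensions and does not exploit smoothness.

In this paper we show that the coupling costs only logarithmic factors, for every function individually. Theorem 3.2 gives the bound stated in the abstract, which involves neither the dimension, the Lagrange multipliers nor the size of the Slater margin. Theorem 4.1 gives the lower bound for deterministic methods. Theorem 5.1 treats mixtures of function classes on a compact set, with approximate feasibility. Up to logarithms, it includes an individual version of the bound in Ref. 13. To our knowledge, such bounds were not available even when all harmonic constants are equal.

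The algorithm combines several known ideas. It uses analytic centers of outer models (Ref. 15), and its evaluation points are those of accelerated level methods (Ref. 16). Bounding the movement of centers of nested models is also the approach of Martínez-Rubio and Guzmán (Ref. 14) for a single function. Updating only the terms that have changed goes back to Ref. 1. Raising the weights of troublesome constraints is familiar from Clarkson (Ref. 17) and Mądry (Ref. 18). The main new step is Lemma 3.4, which shows that one sequence of centers moves little in the local geometry of every function, even when each function observes it at different times.

Section 2 describes the algorithm, and Section 3 proves the main bound. Sections 4 and 5 contain the lower bound and the extension. Section 6 discusses what remains open.

## 2 A Multiplicative Barrier Algorithm for Convex Programming

We study the problem
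$$(P)\qquad \min\ g_0(x)\quad\text{s.t.}\quad g_i(x)\ge0,\ \ i=1,\dots,m,\qquad x\in\mathcal R^n,$$
where $m\ge1$, $g_0$ is convex and $g_1,\dots,g_m$ are concave. Its optimal value $g^*$ need not be known. An *evaluation* returns the value and gradient of one function at one point, which may be infeasible. We write $N:=m+1$.

**Definition 2.1** (Ref. 3) A convex function $g$ of class $C^2$ is *harmonically convex* with constant $\mu\ge1$ if $\nabla^2g(x)\le\mu\nabla^2g(y)$, in the semidefinite order, for all $x,y$.

**Assumption 2.1** The functions $g_0,-g_1,\dots,-g_m$ are harmonically convex on $\mathcal R^n$ with known constants $\lambda_0,\dots,\lambda_m$. We put $\lambda:=\max_i\lambda_i$.

**Assumption 2.2** A point $x^0$ with $g_i(x^0)>0$ for $i=1,\dots,m$ is given. The set of feasible $x$ with $g_0(x)\le g_0(x^0)$ is bounded.

We shall reduce (P) to systems of the form
$$(S)\qquad f_i(x)\ge0,\ \ i=0,\dots,m,\qquad x\in Q,$$
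where $Q$ is a known convex set and the $f_i$ are concave. Each $f_i$ has its own seminorm $\|\cdot\|_i$ and tolerance $\epsilon_i>0$. The following definition is a variant of the inexact oracle of Devolder *et al.* (Ref. 19).

**Definition 2.2** Let $\lambda_i\ge1$. The function $f_i$ has a *$(\lambda_i,\epsilon_i)$-oracle* if an evaluation at $y\in Q$ provides an affine function $\ell_{i,y}$ and a concave function $r_{i,y}$ such that, for all $z,z'\in Q$,
$$0\le \ell_{i,y}(z)-f_i(z)\le\frac{\lambda_i^2}{2}\|z-y\|_i^2+\frac{\epsilon_i}{\lambda_i},\tag{1}$$
$$f_i(z)+\epsilon_i\le r_{i,y}(z)\le \ell_{i,y}(z)+2\epsilon_i,\tag{2}$$
$$r_{i,y}\Big(\frac{z+z'}2\Big)\ge\frac{r_{i,y}(z)+r_{i,y}(z')}2+\frac18\|z-z'\|_i^2.\tag{3}$$

**Lemma 2.1** Let $-f_i$ be harmonically convex with constant $\lambda_i$. Once one Hessian of $f_i$ is known, $f_i$ has a $(\lambda_i,\epsilon_i)$-oracle for every $\epsilon_i>0$.

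**Proof.** Let the Hessian be known at $x^0$. Put $H_i:=-\nabla^2f_i(x^0)/\lambda_i$ and $\|v\|_i^2:=v^TH_iv$. Then $H_i\le-\nabla^2f_i\le\lambda_i^2H_i$ everywhere. Hence the linearization $\ell_{i,y}$ of $f_i$ at $y$ satisfies
$$\tfrac12\|z-y\|_i^2\le\ell_{i,y}(z)-f_i(z)\le\tfrac12\lambda_i^2\|z-y\|_i^2.\tag{4}$$
Take $r_{i,y}(z):=\ell_{i,y}(z)+\epsilon_i-\frac12\|z-y\|_i^2$. □

Suppose now that every $f_i$ has a $(\lambda_i,\epsilon_i)$-oracle. Let $c\in Q$ and $\Lambda\ge1$ satisfy
$$f_i(c)\ge-\epsilon_ie^\Lambda\quad\text{and}\quad r_{i,c}\le\epsilon_ie^\Lambda\ \text{ on }Q,\qquad i=0,\dots,m.\tag{5}$$
Define
$$B_i:=1+\lceil128\lambda_iL^2\Lambda\rceil,$$
where $L$ is the least positive integer for which
$$\log_2(16N)\sum_iB_i<2^L.\tag{6}$$
Thus $L=\mathcal O(\log(N\lambda\Lambda))$.

The algorithm keeps a point $x$ and a clock $\tau$. For each $i$ it also keeps a weight $w_i$, an anchor $a_i\in Q$, a time $\tau_i$ and a model $r_i$. The model is the minimum of all functions $r_{i,y}$ obtained so far, so it also satisfies (3).

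The multiplicative barrier function is $\prod_i r_i(z)^{-w_i}$. Minimizing it amounts to maximizing
$$\Phi(z):=\sum_iw_i\phi_i(z),\qquad \phi_i(z):=\log\frac{r_i(z)}{\epsilon_i}-\Lambda,$$
where $\phi_i(z):=-\infty$ if $r_i(z)\le0$. We write $W:=\sum_iw_i$.

To *renew* $f_i$ at $z$ means to evaluate it at
$$y:=x+(z-x)/\lambda_i$$
and to set $r_i:=\min\{r_i,r_{i,y}\}$, $a_i:=z$ and $\tau_i:=\tau$. The function $f_i$ is *due* when $\tau=\tau_i+1/\lambda_i$. Some renewals are *counted*, and $w_i$ is doubled after every $B_i$th counted renewal of $f_i$.

**The Algorithm for (S)**

**Step 0** Set $x:=c$ and $\tau:=0$. For each $i$, evaluate $f_i$ at $c$ and set $r_i:=r_{i,c}$, $a_i:=c$, $\tau_i:=0$, $w_i:=1$.

**Step 1** Find $z\in Q$ with $\Phi(z)\ge\sup_Q\Phi-2^{-L}$. If $\Phi(z)<-\Lambda W-1$, stop and declare (S) unsolvable.

**Step 2** If some $i$ satisfies
$$\|z-a_i\|_i^2>\frac{r_i(z)}{2\lambda_i},\tag{7}$$
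renew one such $f_i$ at $z$, count this renewal, and go to Step 1.

**Step 3** With $z$ fixed, let $\tau$ increase and let $x$ follow $dx/d\tau=z-x$, until $\tau=\Lambda$ or some function is due. This may take zero time. If $\tau=\Lambda$, stop and return $x$. Otherwise renew one due function at $z$ and go to Step 1.

**Remark 2.1** Step 1 uses no evaluations. In the situation of Lemma 2.1, each $r_i$ is a minimum of explicit concave quadratics with a common Hessian. The required accuracy $2^{-L}$ is inverse polynomial in $N$, $\lambda$ and $\Lambda$.

## 3 Analysis

We first show that a returned point is nearly feasible. We then bound the number of renewals.

**Lemma 3.1** Throughout the algorithm,
$$f_i(x)+3\epsilon_i\ge e^{-\tau}\big(f_i(c)+3\epsilon_i\big).$$
In particular, $f_i(x)\ge-4\epsilon_i$ when $\tau=\Lambda$.

**Proof.** Let $x'$ be the value of $x$ at the latest evaluation of $f_i$. That evaluation took place at $y=x'+(a_i-x')/\lambda_i$, also in the case of Step 0. Define the concave function
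$$\chi(z):=\ell_{i,y}(z)-\frac{\lambda_i}2\|z-a_i\|_i^2 .$$
Since that evaluation, $x$ has moved only toward points $z$ at which $r_i(z)>0$ and (7) failed. By (2), each of them satisfies
$$\chi(z)\ge r_i(z)-2\epsilon_i-r_i(z)/4\ge-2\epsilon_i .$$
Suppose that $\tau>\tau_i$. Then $x=(1-\theta)x'+\theta\bar z$, where $\bar z$ is a convex combination of these points and
$$\theta=1-e^{-(\tau-\tau_i)}\le1/\lambda_i .$$
By concavity, $\chi(\bar z)\ge-2\epsilon_i$.

Put $v:=x'+(\bar z-x')/\lambda_i$, so that $v-y=(\bar z-a_i)/\lambda_i$. Using both inequalities in (1), we obtain
$$f_i(v)\ge\Big(1-\frac1{\lambda_i}\Big)\ell_{i,y}(x')+\frac{\chi(\bar z)-\epsilon_i}{\lambda_i}\ge\Big(1-\frac1{\lambda_i}\Big)f_i(x')-\frac{3\epsilon_i}{\lambda_i}.$$
Since $x=(1-\lambda_i\theta)x'+\lambda_i\theta v$, the concavity of $f_i$ gives $f_i(x)\ge(1-\theta)f_i(x')-3\theta\epsilon_i$. Equivalently,
$$f_i(x)+3\epsilon_i\ge e^{-(\tau-\tau_i)}\big(f_i(x')+3\epsilon_i\big).$$
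This also holds when $\tau=\tau_i$. Induction over the evaluations of $f_i$ proves the first claim, and (5) gives the second. □

Number the iterations $k=0,1,\dots$, each beginning with Step 1. A superscript $k$ denotes the value at that step, and $\Psi^k:=\sup_Q\Phi^k$. Call an iteration *regular* if the algorithm does not stop in its Step 1.

The functions $\phi_i$ are concave and nonpositive, and they never increase during the algorithm. The weights never decrease. Therefore, for a regular iteration $k$,
$$0\ge\Psi^0\ge\dots\ge\Psi^k\ge-\Lambda W^k-1.\tag{8}$$
For regular iterations $j<k$, the same properties show that
$$D_i(j,k):=\phi_i^j\Big(\frac{z^j+z^k}2\Big)-\frac{\phi_i^j(z^j)+\phi_i^k(z^k)}2$$
is finite and nonnegative.

**Lemma 3.2** For regular iterations $j<k$,
$$\sum_iw_i^jD_i(j,k)\le\frac{\Psi^j-\Psi^k}2+2^{-L}.$$

**Proof.** Since $\phi_i^k\le0$ and $w_i^j\le w_i^k$, we have $\sum_iw_i^j\phi_i^k(z^k)\ge\Phi^k(z^k)$. The left side of the claim is thus at most
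$$\Psi^j-\tfrac12\Phi^j(z^j)-\tfrac12\Phi^k(z^k).$$
Now use the accuracy required in Step 1. □

The next lemma bounds the $D_i$ from below along any short subdivision of an interval that ends with a counted renewal.

**Lemma 3.3** Let $j=k_0<k_1<\dots<k_s=k$ be regular iterations with $s\le2L$. If $\|z^k-z^j\|_i^2>r_i^k(z^k)/(2\lambda_i)$, then
$$\sum_{t=1}^sD_i(k_{t-1},k_t)\ge\frac1{128\lambda_iL}.$$

**Proof.** Put $\rho_t:=r_i^{k_t}(z^{k_t})>0$ and $\delta_t:=\|z^{k_t}-z^{k_{t-1}}\|_i$. Define $\eta_t\ge0$ by $D_i(k_{t-1},k_t)=\log(1+\eta_t^2)$. We use (3), the monotonicity of the models and the inequality $\cosh u\ge1+u^2/2$ to get
$$1+\eta_t^2\ge\frac{(\rho_{t-1}+\rho_t)/2+\delta_t^2/8}{\sqrt{\rho_{t-1}\rho_t}}\ge1+\frac18\log^2\frac{\rho_t}{\rho_{t-1}}+\frac{\delta_t^2}{8\sqrt{\rho_{t-1}\rho_t}}.\tag{9}$$

Suppose that $\sum_t\eta_t<(32\lambda_i)^{-1/2}$. Then (9) gives $\sum_t|\log(\rho_t/\rho_{t-1})|<1/2$, so $\rho_t\le2\rho_s$ for all $t$. A second use of (9) gives $\delta_t\le4\eta_t\sqrt{\rho_s}$. By the triangle inequality, $\|z^k-z^j\|_i^2\le\rho_s/(2\lambda_i)$, contrary to the hypothesis.

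It follows that $\sum_t\min\{\eta_t,1\}\ge(32\lambda_i)^{-1/2}$. Since $\log(1+\eta^2)\ge\frac12\min\{\eta,1\}^2$, the Cauchy–Schwarz inequality yields
$$\sum_t\log(1+\eta_t^2)\ge\frac1{2s}\cdot\frac1{32\lambda_i}\ge\frac1{128\lambda_iL}.\qquad\square$$

Different functions are renewed at different iterations, so Lemma 3.2 cannot be summed over their renewal intervals directly. We pass to a common family of dyadic intervals, as in the proof of the Rademacher–Menshov inequality.

**Lemma 3.4** Let $K<2^L$ be a regular iteration. For every $i$, the iterations $0,\dots,K$ contain at most $B_i\log_2(8N)$ counted renewals of $f_i$.

**Proof.** Call $[a2^b,(a+1)2^b]$ *dyadic* if $a,b$ are nonnegative integers. Let
$$S:=\sum_{[j,k]}\ \sum_iw_i^jD_i(j,k),$$
where the outer sum runs over the dyadic intervals contained in $[0,K]$. There are fewer than $2^{L+1}$ of them, and they have at most $L$ different lengths. For each length, the differences in Lemma 3.2 telescope. By (8),
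$$S\le\frac{L(\Lambda W^K+1)}2+2\le L\Lambda\,\frac{W^K+5}2.\tag{10}$$

Divide the counted renewals of $f_i$ into consecutive batches of size $B_i$. Consider a batch completed before iteration $K$. During this batch $w_i$ has a constant value $w$, and at its end $w_i$ increases by $w$.

Take any renewal in the batch except the first. Let it occur in iteration $k$, and let the preceding renewal of $f_i$, counted or not, occur in iteration $j$. Then $a_i^k=z^j$, and $w_i^t=w$ for $j\le t\le k$. The interval $[j,k]$ splits into at most $2L$ dyadic intervals. By (7) and Lemma 3.3, their terms with index $i$ contribute at least $w/(128\lambda_iL)$ to $S$.

For fixed $i$, the intervals $[j,k]$ obtained in this way do not overlap. Each completed batch therefore contributes at least
$$\frac{(B_i-1)w}{128\lambda_iL}\ge L\Lambda w .$$
Summing over all functions and all completed batches, we find $S\ge L\Lambda(W^K-N)$. Together with (10), this gives $W^K\le2N+5$.

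All weights are at least one, so $w_i^K\le N+6\le4N$. Thus at most $\log_2(4N)$ batches of $f_i$ are completed before iteration $K$. Its remaining counted renewals up to iteration $K$ belong to one further batch. □

**Theorem 3.1** Suppose that every $f_i$ has a $(\lambda_i,\epsilon_i)$-oracle and that (5) holds. Then the algorithm either declares correctly that (S) is unsolvable, or returns $x\in Q$ with $f_i(x)\ge-4\epsilon_i$ for all $i$. It evaluates $f_i$ at most
$$1+B_i\log_2(16N)=\mathcal O\big(\lambda_i\,\Lambda\log N\,\log^2(N\lambda\Lambda)\big)$$
times.

**Proof.** A renewal of $f_i$ in Step 3 occurs $1/\lambda_i$ units of time after its previous evaluation. Hence there are at most $\lambda_i\Lambda\le B_i$ such renewals. With Lemma 3.4, the first $2^L$ iterations contain at most $B_i\log_2(16N)$ renewals of $f_i$. Every iteration that does not stop contains a renewal. By (6), the algorithm stops within the first $2^L$ iterations.

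If $u$ solves (S), then (2) gives $\phi_i(u)\ge-\Lambda$ at all times. Hence $\sup_Q\Phi\ge-\Lambda W$, and the algorithm cannot stop in Step 1. If it stops in Step 3, Lemma 3.1 applies. □

We can now prove the main result.

**Theorem 3.2** Let (P) satisfy Assumptions 2.1 and 2.2, and let $0<\epsilon<1$. There is a deterministic algorithm that finds a feasible point $x$ with
$$g_0(x)-g^*\le\epsilon\,\big(g_0(x^0)-g^*\big).\tag{11}$$
For each $i=0,\dots,m$, it uses one Hessian of $g_i$ and
$$\mathcal O\big(\lambda_i\log^4(2m\lambda)\log(2\lambda/\epsilon)\big)$$
evaluations of $g_i$. The implied constant is absolute.

**Proof.** Fix the seminorms of Lemma 2.1, using the Hessians at $x^0$. Let $x^*$ be an optimal solution, which exists by Assumption 2.2.

We proceed in stages. A stage starts with a strictly feasible point $c$ satisfying $g_0(c)\le g_0(x^0)$, and with a number $\beta\ge\Delta:=g_0(c)-g^*$. Initially $c=x^0$ and $\beta=+\infty$.

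We first construct the set $Q$. Put $\bar f_0:=g_0(c)-g_0$ and $\bar f_i:=g_i$ for $i\ge1$. Define
$$p_i(z):=\bar f_i(c)+\nabla\bar f_i(c)^T(z-c)-\tfrac12\|z-c\|_i^2,$$
$$Q:=\{z:\ p_i(z)\ge0,\ i=0,\dots,m\}.$$
By (4), $p_i\ge\bar f_i$, so $Q$ contains $c$ and $x^*$. For $z\in Q$, let $T(z):=c+(z-c)/\lambda^2$. The other inequality in (4) gives
$$\bar f_i(T(z))\ge(1-\lambda^{-2})\bar f_i(c)+\lambda^{-2}p_i(z)\ge\lambda^{-2}p_i(z)\ge0.\tag{12}$$
Thus $T(Q)$ lies in the bounded set of Assumption 2.2, and $Q$ is compact.

Let $b_i:=\max_Qp_i$, attained at $u_i$. For $i\ge1$ we have $b_i\ge g_i(c)>0$. From $x^*\in Q$ and (12),
$$\Delta\le b_0\le\lambda^2\Delta.\tag{13}$$
If $b_0=0$, then $c$ is optimal and we stop. Otherwise, replace $\beta$ by $\min\{\beta,b_0\}$. By (12) and concavity, the point $\bar x:=\frac1m\sum_{i=1}^mT(u_i)$ satisfies
$$g_0(\bar x)\le g_0(c),\qquad g_i(\bar x)\ge\frac{b_i}{m\lambda^2}\quad(i\ge1).\tag{14}$$

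Now run the algorithm of Section 2 with
$$f_0:=\bar f_0-\frac\beta2,\qquad f_i:=g_i\ \ (i\ge1),\qquad\epsilon_i:=\frac{b_i}{16m\lambda^2},\qquad\Lambda:=\log(32m\lambda^2).$$
Here $\epsilon_ie^\Lambda=2b_i$. Since $f_i(c)\ge-b_i$ and $r_{i,c}\le p_i+\epsilon_i$, condition (5) holds.

If the system is declared unsolvable, then $f_0(x^*)<0$, which means $\Delta<\beta/2$. In this case we keep $c$.

Otherwise a point $x$ is returned, and we put $c^+:=(3x+\bar x)/4$. Theorem 3.1 and (14) give
$$g_i(c^+)\ge-3\epsilon_i+\frac{b_i}{4m\lambda^2}=\epsilon_i>0\qquad(i\ge1).$$
By (13), $\epsilon_0\le\beta/16$. Therefore
$$g_0(c^+)\le g_0(c)+\frac34\Big(-\frac\beta2+4\epsilon_0\Big)\le g_0(c)-\frac{3\beta}{16}.$$
In this case we replace $c$ by $c^+$.

In both cases, $7\beta/8$ is a valid bound for the next stage. In the first stage, (13) gives $\beta\le\lambda^2(g_0(x^0)-g^*)$. Hence (11) holds after $\lceil8\log(\lambda^2/\epsilon)\rceil$ stages. By Theorem 3.1, each stage evaluates $g_i$ at most $\mathcal O(\lambda_i\log^4(2m\lambda))$ times. □

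**Remark 3.1** Harmonic convexity entered only through (4). Suppose instead that the Hessian of the $i$th convex function lies between $H_i$ and $\kappa_iH_i$, with known $\kappa_i\ge1$ and a known positive semidefinite $H_i$. Then Theorem 3.2 holds with $\lambda_i=\sqrt{\kappa_i}$, and no Hessian is needed.

## 4 A Lower Bound

We now show that the counts in Theorem 3.2 can be improved only by logarithmic factors. The proof uses the classical chain of hidden directions (Refs. 5 and 20), made flat near zero as in Woodworth and Srebro (Ref. 21). The chain has both stiff and soft terms. This produces a condition number of order $\lambda_i^2$ while keeping the harmonic constant at $\lambda_i$.

**Theorem 4.1** Let $\lambda_0,\dots,\lambda_m\ge2$ and $0<\epsilon<1/(5m\lambda)$. Consider a deterministic method that finds a feasible point satisfying (11) for every problem (P), of any dimension, that satisfies Assumptions 2.1 and 2.2. Its evaluations may return derivatives of all orders. Then there is one such problem on which, for every $i$, the method evaluates $g_i$ at least
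$$k_i:=\Big\lfloor\frac{\lambda_i}8\log\frac1{5m\lambda\epsilon}\Big\rfloor$$
times.

**Proof.** Fix $\mu\ge2$, an integer $k\ge1$ and orthonormal vectors $v_1,\dots,v_k\in\mathcal R^{2k}$. For $\xi\in\mathcal R^{2k}$, put $\xi_0:=1$ and $\xi_j:=v_j^T\xi$. Let $\xi_\perp$ be the component of $\xi$ orthogonal to all $v_j$.

For $\eta>0$, take a smooth even function $P$ that vanishes near $0$, with $0\le P''\le2$ everywhere and $P''(s)=2$ for $|s|\ge\eta$. Define
$$h(\xi):=\|\xi\|^2+\frac14\sum_{j=1}^k\Big[(\mu-1)P(\xi_{j-1}-\xi_j)-\Big(1-\frac1\mu\Big)P(\xi_{j-1}+\xi_j)\Big].\tag{15}$$
With $a(s):=s^2+(\mu-1)P(s)$ and $b(s):=s^2-(1-1/\mu)P(s)$, this becomes
$$h(\xi)=\frac14\sum_{j=1}^k\big[a(\xi_{j-1}-\xi_j)+b(\xi_{j-1}+\xi_j)\big]+\frac{\xi_k^2-1}2+\|\xi_\perp\|^2 .$$
Since $2\le a''\le2\mu$ and $2/\mu\le b''\le2$, every term is harmonically convex with constant $\mu$, and so is $h$. Moreover, $\nabla^2h\ge(2/\mu)I$.

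As $\eta\to0$, the function $h$ converges locally uniformly to
$$h^\circ(\xi)=\frac1{1-q^2}\sum_{j=1}^k(\xi_j-q\xi_{j-1})^2+\|\xi_\perp\|^2,\qquad q:=\frac{\mu-1}{\mu+1}.$$
To see this, apply $\mu d^2+s^2/\mu=(\mu d-s)^2/\mu+2ds$ with $d=\xi_{j-1}-\xi_j$ and $s=\xi_{j-1}+\xi_j$. The products $ds$ sum to $1-\xi_k^2$.

We have $\min h^\circ=0$ and $h^\circ(0)\le\mu/4$. If $\xi_k=0$, then
$$\sum_{j=1}^kq^{k-j}(\xi_j-q\xi_{j-1})=-q^k,$$
and the Cauchy–Schwarz inequality gives $h^\circ(\xi)\ge q^{2k}\ge e^{-8k/\mu}$. The strong convexity of $h$ is uniform in $\eta$, so its minima, both unrestricted and subject to $\xi_k=0$, converge to those of $h^\circ$. We can therefore fix $\eta$ so that
$$h(0)-\min h\le\frac\mu2,\qquad\min_{\xi_k=0}h-\min h\ge\frac12e^{-8k/\mu}.\tag{16}$$
By rotation invariance, this choice does not depend on the $v_j$.

Let $h_i$ be this function for $\mu=\lambda_i$ and $k=k_i$, in its own variables $\xi^i$. If $k_i=0$, use the square of a single variable. Consider
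$$\min\ h_0(\xi^0)+\sum_{i=1}^mt_i\quad\text{s.t.}\quad t_i-h_i(\xi^i)\ge0,\quad i=1,\dots,m,$$
with starting point $\xi^i=0$, $t_i=h_i(0)+1$. Both assumptions hold. The starting point does not depend on the hidden vectors, and its gap is at most $2m\lambda$.

We choose the vectors while the method runs. At the $j$th evaluation of $g_i$, for $j\le k_i$, choose its vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the $\xi^i$-parts of its first $j$ evaluation points. Near the $j$th point, all terms of (15) with index greater than $j$ vanish. Hence the answer depends only on vectors already chosen.

Suppose that the method stops after fewer than $k_i$ evaluations of some $g_i$. For each such $i$, choose the remaining vectors orthogonal also to the $\xi^i$-part of the output. The dimension $2k_i$ permits this. By (16), a feasible output then has gap at least
$$\tfrac12e^{-8k_i/\lambda_i}\ge\tfrac52m\lambda\epsilon>2m\lambda\epsilon,$$
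which contradicts (11). □

## 5 Extension to Other Convex Programming Problems

We now drop Assumptions 2.1 and 2.2, and restrict (P) to a known compact convex set $Q$. We assume that an optimal solution $x^*$ exists. For a nonsmooth function, $\nabla g_i$ denotes the subgradient or supergradient returned by an evaluation.

Let tolerances $\epsilon_i>0$ be given, together with numbers $V_i$ such that
$$|g_i(y)+\nabla g_i(y)^T(z-y)|\le V_i\qquad\text{for all }y,z\in Q.$$
Each function is assumed to belong to one of three classes, with known parameters. The class determines the number $\lambda_i$.

**(a)** The function, or its negative, is harmonically convex with constant $\lambda_i$.

**(b)** For some seminorm $|\cdot|_i$ and some $\nu_i\in[0,1]$,
$$|g_i(z)-g_i(y)-\nabla g_i(y)^T(z-y)|\le M_i|z-y|_i^{1+\nu_i}\qquad(y,z\in Q).$$
A function $\psi_i:Q\to[0,R_i^2]$, with $R_i>0$, is given that is strongly convex with modulus one in this seminorm. We put
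$$\lambda_i:=\max\Big\{1,\ \big(2M_iR_i^{1+\nu_i}/\epsilon_i\big)^{2/(1+3\nu_i)}\Big\}.$$

**(c)** The function is an arbitrary convex or concave function of $d_i\ge1$ known linear forms, and is evaluated as such. We put $\lambda_i:=d_i$.

Class (b) includes Lipschitz functions ($\nu_i=0$) and functions with Lipschitz gradient ($\nu_i=1$). For Euclidean balls of large dimension, its $\lambda_i$ is the order of the optimal count for a single function (Refs. 20 and 22). In class (c), the optimal count for a single function is of order $d_i$ per digit (Ref. 20).

**Theorem 5.1** Under the assumptions of this section, let
$$\Lambda:=\log\Big(N\max_i(3+2V_i/\epsilon_i)\Big).$$
There is a deterministic algorithm that finds $x\in Q$ with
$$g_0(x)\le g^*+6\epsilon_0,\qquad g_i(x)\ge-5\epsilon_i\quad(i\ge1),$$
and evaluates each $g_i$ at most $\mathcal O\big(\lambda_i\Lambda^2\log N\,\log^2(N\lambda\Lambda)\big)$ times.

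**Proof.** For a level $\gamma\in[-V_0,V_0]$, put $f_0:=\gamma-g_0+\epsilon_0$ and $f_i:=g_i+\epsilon_i$ for $i\ge1$. We show that one run, with the evaluation bound of Theorem 3.1, either proves $\gamma<g^*$ or returns $x$ with $f_i(x)\ge-4\epsilon_i$ for all $i$. The run at $\gamma=V_0$ then returns a point. Bisection of $[-V_0,V_0]$ down to length $\epsilon_0$ takes $\mathcal O(\Lambda)$ runs and proves the theorem.

*Classes (a) and (b).* For (a), use Lemma 2.1. For (b), let $\ell_{i,y}$ be the linearization of $f_i$, and put
$$\|\cdot\|_i:=\frac{\sqrt{\epsilon_i}}{R_i}|\cdot|_i,\qquad r_{i,y}:=\ell_{i,y}+2\epsilon_i-\frac{\epsilon_i\psi_i}{R_i^2}.$$
Properties (2) and (3) are immediate. Property (1) holds because, for $t\ge0$,
$$\frac{\lambda_i^2\epsilon_it^2}{2R_i^2}+\frac{\epsilon_i}{\lambda_i}\ge\Big(\frac{\lambda_i^2\epsilon_it^2}{2R_i^2}\Big)^{\frac{1+\nu_i}2}\Big(\frac{\epsilon_i}{\lambda_i}\Big)^{\frac{1-\nu_i}2}\ge M_it^{1+\nu_i}.$$
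In both classes, (5) holds for every $c\in Q$.

*The rules for class (c).* We adapt the inner and outer approximations of Ref. 13. Write $f_i(x)=F(Ax)$, $d=d_i$, $E:=AQ$ and $U:=\epsilon_ie^\Lambda$. By passing to its affine hull, we may assume that $E$ is a convex body in $\mathcal R^d$. If $E$ is a single point, the function falls under (b) with $M_i=0$.

Choose $c_i\in Q$ such that $Ac_i$ is the centroid of $E$. For functions in the other classes, choose $c_i\in Q$ arbitrarily. The run starts at $c:=\frac1N\sum_ic_i$.

For this function we keep an outer body $O$, initially $E$. Its term in $\Phi$ is
$$\phi_i(z):=\frac1d\sup_\pi\Big(-\int\pi\log\pi\Big).$$
Integrals are taken with respect to the uniform probability measure on $E$, and $\pi$ ranges over the probability densities supported in $O$ with mean $Az$. The function $\phi_i$ is concave and nonpositive, and it does not increase when $O$ shrinks. It is finite exactly when $Az$ lies in the interior of $O$. The supremum is then attained by the exponential of an affine function restricted to $O$, which is log-concave.

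We also keep an inner body $I$ in the hypograph of $F$, initially $E\times[-3U,-U]$. The point $p:=(Ax,-2Ue^{-\tau})$ satisfies $dp/d\tau=(Az,0)-p$. Let $\zeta$ be the centroid of the polar body $(I-p)^\circ$.

The test (7) is omitted for this function. It is declared due when
$$\zeta^T\big((Az,0)-p\big)\ge1.\tag{17}$$
A renewal evaluates it at $z$ and has two possible outcomes.

- If $f_i(z)\ge0$, replace $I$ by the convex hull of $I$ and $(Az,0)$.
- If $f_i(z)<0$, use the supergradient to choose a half-space that contains $\{F\ge0\}$ and has $Az$ on its boundary. If the supergradient vanishes, any half-space with $Az$ on its boundary will do. Intersect $O$ with it, and count the renewal.

We use Grünbaum's inequality in its log-concave form (Ref. 23): a half-space containing the mean of a log-concave probability density has probability at least $1/e$.

*Counted renewals.* Suppose that $O$ is cut in iteration $k$ and that iteration $k+1$ is regular. Let $\pi$ and $\pi'$ attain $\phi_i^k(z^k)$ and $\phi_i^{k+1}(z^{k+1})$. The discarded half-space has probability at least $1/e$ under $\pi$, and zero under $\pi'$. Thus both densities have total variation distance at least $1/(2e)$ from their average.

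This average is admissible for $\phi_i^k$ at $(z^k+z^{k+1})/2$. Its entropy exceeds the mean of the two entropies by the mean of their Kullback–Leibler divergences from it. Pinsker's inequality therefore gives
$$D_i(k,k+1)\ge\frac1{2e^2d}\ge\frac1{128\lambda_iL}.$$
Lemma 3.2 is unchanged. In the proof of Lemma 3.4, use the dyadic intervals $[k,k+1]$ for the counted renewals of this function. They are distinct, and $w_i^k$ is the weight of the corresponding batch. Hence Lemma 3.4 holds for all three classes together.

*Uncounted renewals.* Put $\omega:=\log\operatorname{vol}(I-p)^\circ$ and $C:=E\times[-3U,0]$. The centroid property gives $E-E\subseteq(d+1)(E-Ac_i)$, and the choice of $c$ gives $E-Ac_i\subseteq N(E-Ac)$. Consequently, at the start,
$$I-p\supseteq\frac{C-C}{3N(d+1)}.$$
As long as $p\in I$, we also have $I-p\subseteq C-C$. Thus $\omega$ cannot fall more than $(d+1)\log(3N(d+1))$ below its initial value.

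If $\sigma_I$ denotes the support function of $I$, then
$$\operatorname{vol}(I-p)^\circ=\frac1{d+1}\int_{\|u\|=1}\big(\sigma_I(u)-u^Tp\big)^{-d-1}du .$$
Differentiation gives $\nabla_p\omega=(d+2)\zeta$. Since $x$ moves only while (17) fails, $d\omega/d\tau\le d+2$. The value $\omega$ tends to infinity at the boundary of $I$, so $p$ stays in the interior. At $\tau=\Lambda$, this gives $f_i(x)\ge-2\epsilon_i$.

Adding $(Az,0)$ to $I$ intersects the polar body with $\{u:u^T((Az,0)-p)\le1\}$. By (17) and Grünbaum's inequality, this lowers $\omega$ by more than $1/3$. Since $\log(3N)\le\Lambda$ and $\log(d+1)\le L$, the number of uncounted renewals is at most
$$3\big[(d+1)\log(3N(d+1))+(d+2)\Lambda\big]\le21dL\Lambda\le B_i .$$
Termination and the evaluation bound now follow as in Theorem 3.1.

*The stopping test.* Suppose that $\gamma\ge g^*$, and put $t:=Ne^{-\Lambda}$. We have $f_i(x^*)\ge\epsilon_i$, and $f_i\ge\epsilon_i-2V_i$ on $Q$. Since $2tV_i\le\epsilon_i$, all $f_i$ are nonnegative on $(1-t)x^*+tQ$. Let $u:=(1-t)x^*+tc$.

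In classes (a) and (b), property (2) gives $\phi_i(u)\ge-\Lambda$. In class (c), the set $u+e^{-\Lambda}(Q-c_i)$ lies in $(1-t)x^*+tQ$, so its image under $A$ always remains in $O$. This image has centroid $Au$ and relative volume $e^{-d\Lambda}$. Its uniform density shows again that $\phi_i(u)\ge-\Lambda$.

Hence $\sup_Q\Phi\ge-\Lambda W$ throughout. A stop in Step 1 therefore proves that $\gamma<g^*$. □

**Remark 5.1** An objective $\sum_jh_j(x)$ can be written as $\sum_jt_j$ with constraints $t_j-h_j(x)\ge0$, where each $t_j$ ranges over a known interval. The three classes are preserved, with $d_j+1$ in place of $d_j$. Theorem 5.1 then gives a separate count for each term, with a total error of order $\sum_j\epsilon_j$. For given tolerances, the overhead is polylogarithmic in the number of terms.

## 6 Conclusions

When the functions of a harmonically convex program can be evaluated separately, each needs about $\lambda_i$ evaluations per digit of accuracy. For deterministic methods in large dimension, this is optimal up to logarithmic factors. The number of constraints and the conditioning of the other functions enter only through those factors. The same separation holds for the smooth, nonsmooth and low-dimensional classes of Section 5.

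These results concern the number of evaluations. An iteration computes a new center of the models and is more expensive than the Newton step of Ref. 3. It would be useful to know whether a few Newton steps per renewal can maintain the center. We have also assumed that the constants of each function are known and that infeasible points may be evaluated. Removing these assumptions, and finding the correct power of the logarithm, are left open.
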